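\documentclass[aps,twocolumn,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\proj}[1]{\vert #1\rangle\langle #1\vert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\allowdisplaybreaks

\begin{document}

\title{Catalytic Relative Majorization of Quantum States with a Prescribed Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

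\begin{abstract}
Rethinasamy and Wilde showed that relative entropy governs conversions between pairs of commuting states, given a correlated catalyst whose second state, the reference, is maximally mixed. Shiraishi and Sagawa extended the criterion to noncommuting pairs using a reference tailored to the task, and left open whether a maximally mixed one suffices. We show that it does not, and we find the correct criterion for finite-dimensional pairs whose second states have full rank. Approximate conversion with a maximally mixed reference is possible if and only if no divergence obeying data processing and the direct-sum chain rule increases. This is equivalent to the non-negativity of a single-copy convex program. A variant of the program decides exact conversion, for first states of any rank, whenever its value is nonzero. For commuting pairs we decide exact conversion completely, removing the earlier rationality and spectral assumptions. Finally, tensor powers of a fixed full-rank reference restore the relative entropy criterion for approximate conversion of all pairs if and only if the logarithms of its eigenvalue ratios generate a dense subgroup of the reals. One fixed qutrit state has this property, and no qubit state does.
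\end{abstract}


\maketitle

\section{Introduction}

When is one pair of states at least as distinguishable as another? Relative majorization answers this operationally \cite{Blackwell}: the pair $(\rho,\sigma)$ relatively majorizes $(\rho',\sigma')$ if one channel takes $\rho$ to $\rho'$ and $\sigma$ to $\sigma'$. This order underlies the resource theory of asymmetric distinguishability \cite{WW,BST}. If $\sigma$ and $\sigma'$ are thermal states, it describes Gibbs-preserving operations. Throughout this paper, all systems are finite dimensional, and a \textit{pair} always has a second state of full rank.

More conversions become possible with a catalyst \cite{JP}, and more again if the catalyst may end up correlated with the output \cite{Muller}. Let $(\rho,\sigma)$, $(\rho',\sigma')$, and $(r,s)$ be pairs on systems $A$, $B$, and $C$. A \textit{catalytic transformation} of $(\rho,\sigma)$ to $(\rho',\sigma')$ with catalyst $(r,s)$ is a channel $\Lambda$ from $AC$ to $BC$ such that
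\begin{align}
\Lambda(\rho\otimes r)&=\tau,\quad \Tr_C\tau=\rho',\quad \Tr_B\tau=r,\\
\Lambda(\sigma\otimes s)&=\sigma'\otimes s .
\end{align}
We call $s$ the \textit{reference} and $D(\tau\Vert\rho'\otimes r)$ the \textit{correlation}, where $D(\rho\Vert\sigma):=\Tr[\rho(\ln\rho-\ln\sigma)]$.

Rethinasamy and Wilde \cite{RW} treated commuting pairs with the maximally mixed reference $\eta$. They proved that $\rho'$ can be approximated arbitrarily well if and only if
\begin{equation}
D(\rho\Vert\sigma)\geq D(\rho'\Vert\sigma').
\label{eq:umegaki}
\end{equation}
They also characterized exact transformations, assuming that $\sigma$ and $\sigma'$ have rational eigenvalues and that the two pairs have different relative spectra. They asked whether their results hold for general quantum pairs, and whether other references can replace $\eta$. Shiraishi and Sagawa \cite{SS} then proved that \eqref{eq:umegaki} is the criterion for all quantum pairs, provided that the reference may be built from many copies of $\sigma$ and $\sigma'$. They noted that the case of a maximally mixed reference, that is, of a catalyst with trivial Hamiltonian, remained open.

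Our first result resolves that case. The criterion is no longer \eqref{eq:umegaki}. It is that
\begin{equation}
\DD(\rho\Vert\sigma)\geq\DD(\rho'\Vert\sigma')
\end{equation}
for \textit{every} quantum extension $\DD$ of the classical relative entropy that obeys data processing and the chain rule for direct sums. One convex program, on single copies of $A$ and $B$, checks all of these inequalities at once. A variant of this program decides exact transformations, for $\rho$ and $\rho'$ of any rank, unless its value is zero. For commuting pairs we settle that threshold case too, so both extra assumptions of \cite{RW} are removed.

Our second result concerns references $\omega^{\otimes m}$, with $\omega$ fixed in advance. We identify a class of pairs on which \eqref{eq:umegaki} is the criterion, and we show that the criterion fails for every input pair outside it. For maximally mixed $\omega$, this is the class of commuting pairs. For $\omega=\operatorname{diag}(1,2,3)/6$, it contains all pairs. So the theorem of \cite{SS} holds with one sequence of references that does not depend on the task.

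The first result uses a weight ladder \cite{SSP} and a version of the fluctuating-work condition of \cite{AMOP}. Our main step closes the ladder into a finite catalyst that is returned exactly. The second result starts from the catalyst of \cite{DFLY,SS} and embeds it in $\omega^{\otimes m}$.

\section{Main result}

We state three theorems and two corollaries. Appendices~\ref{sec:notation} and \ref{sec:lemmas} collect the tools, and Appendices~\ref{sec:pf1}--\ref{sec:pfcor} contain the proofs.

\begin{definition}
A \emph{chain-rule divergence} is a real function $\DD$ on pairs of all dimensions that vanishes on the one-dimensional pair, does not increase when a channel maps one pair to another, and satisfies
\begin{multline}
\DD\Big(\bigoplus_x p_x\rho_x\Big\Vert\bigoplus_x q_x\sigma_x\Big)\\
=D(p\Vert q)+\sum_x p_x\,\DD(\rho_x\Vert\sigma_x)
\label{eq:chain}
\end{multline}
for all pairs $(\rho_x,\sigma_x)$ and all probability distributions $p$ and $q$ with $q$ of full support.
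\end{definition}

Examples are $D$, the measured relative entropy $D_M$, and the Belavkin--Staszewski relative entropy $\widehat D$ (see Appendix~\ref{sec:notation}).

\begin{definition}
A \emph{weighted instrument} is a finite family of completely positive maps $\cN_j$ from $A$ to $B$, with real weights $w_j$, such that $\cT:=\sum_j\cN_j$ is a channel. We write $\cW:=\sum_je^{w_j}\cN_j$. Its \emph{value} is $\sum_jw_j\Tr\cN_j(\rho)$. It is \emph{admissible} if
\begin{equation}
\cT(\rho)=\rho',\qquad \cW(\sigma)\leq\sigma'.
\label{eq:admissible}
\end{equation}
It is \emph{regular} if, in addition, $\cW(\sigma)=\sigma'$ and there is a channel $\cE$ with $\cE(\sigma)=\sigma'$ whose Choi operator has the same support as that of $\cT$.
\end{definition}

Let $\Delta$ be the supremum of the values of admissible instruments. Let $\Delta_*\leq\Delta$ be the supremum over regular ones, with $\sup\emptyset=-\infty$. The number $\Delta$ can be computed to any accuracy by a semidefinite program (Lemma~\ref{lem:grid}), and Lemma~\ref{lem:dual} shows that
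\begin{equation}
\Delta=\inf_{\DD}\big[\DD(\rho\Vert\sigma)-\DD(\rho'\Vert\sigma')\big],
\label{eq:dual}
\end{equation}
with the infimum taken over chain-rule divergences.

Exact transformations also depend on the support projections $P$ of $\rho$ and $P'$ of $\rho'$. Define
\begin{equation}
\Delta_0:=-\ln\min\{\mu:\cG(\sigma)\leq\mu\sigma',\ \Tr[P'\cG(\rho)]=1\},
\label{eq:delta0}
\end{equation}
where $\cG$ ranges over completely positive, trace non-increasing maps. If the target pair commutes, then $\Delta_0=D_0(\rho\Vert\sigma)-D_0(\rho'\Vert\sigma')$, where $D_0(\rho\Vert\sigma):=-\ln\Tr[P\sigma]$ is the min-relative entropy.

\begin{theorem}[Exact Transformations of Quantum Pairs]
\label{thm:exact}
Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be pairs.
\begin{enumerate}
\item If there is a catalytic transformation of $(\rho,\sigma)$ to $(\rho',\sigma')$ whose catalyst satisfies $[r,s]=0$, then $\Delta_*\geq0$ and $\Delta_0\geq0$.
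\item If $\Delta_*>0$, then for each $\gamma>0$ there is $\beta>0$ with the following property. For every full-rank state $s$ with $\Vert s\Vert_\infty\leq\beta$, there is a full-rank state $r$ commuting with $s$ and a catalytic transformation of $(\rho,\sigma)$ to $(\rho',\sigma')$ with catalyst $(r,s)$ and correlation less than $\gamma$.
\item We have $\Delta_*=\Delta$ in each of three cases: $\rho'$ has full rank; $\Delta_0>0$; or both pairs commute and $\Delta_0=0$.
\end{enumerate}
\end{theorem}

Statement 1 applies to every catalyst with maximally mixed reference. Statement 2 applies to the maximally mixed state of every sufficiently large dimension. So the sign of $\Delta_*$ decides the exact problem whenever $\Delta_*\neq0$. If a small error in $\rho'$ is allowed, no case is left over.

\begin{theorem}[Approximate Transformations of Quantum Pairs]
\label{thm:approx}
For pairs $(\rho,\sigma)$ and $(\rho',\sigma')$, the following are equivalent:
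\begin{enumerate}
\item $\DD(\rho\Vert\sigma)\geq\DD(\rho'\Vert\sigma')$ for every chain-rule divergence $\DD$.
\item $\Delta\geq0$.
\item For all $\varepsilon,\gamma>0$, there is a catalytic transformation of $(\rho,\sigma)$ to a pair $(\rho'_\varepsilon,\sigma')$ such that
\begin{enumerate}
\item the catalyst is $(r,\eta)$ with $r$ of full rank,
\item $\frac12\Vert\rho'-\rho'_\varepsilon\Vert_1\leq\varepsilon$,
\item the correlation is less than $\gamma$.
\end{enumerate}
\item Statement 3 holds with (c) omitted and (a) weakened to $[r,s]=0$.
\end{enumerate}
\end{theorem}

Now fix a full-rank state $\omega$ of dimension at least two, and let
\begin{equation}
\Gamma_\omega:=\{t\in\mathbb{R}:\omega^{it}\text{ is a multiple of }I\}.
\end{equation}
Call $(\rho,\sigma)$ \textit{$\omega$-compatible} if $[\rho,\sigma^{it}]=0$ for all $t\in\Gamma_\omega$. Commuting pairs are always $\omega$-compatible.

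\begin{theorem}[Tensor Powers of a Fixed Reference]
\label{thm:ref}
\leavevmode
\begin{enumerate}
\item For $\omega$-compatible pairs $(\rho,\sigma)$ and $(\rho',\sigma')$, the following are equivalent:
\begin{enumerate}
\item $D(\rho\Vert\sigma)\geq D(\rho'\Vert\sigma')$.
\item For all $\varepsilon,\gamma>0$ and all sufficiently large $m$, there is a catalytic transformation of $(\rho,\sigma)$ to a pair $(\rho'_\varepsilon,\sigma')$ with reference $\omega^{\otimes m}$, correlation less than $\gamma$, and $\frac12\Vert\rho'-\rho'_\varepsilon\Vert_1\leq\varepsilon$.
\end{enumerate}
If (a) is strict and $\rho'$ has full rank, one can take $\rho'_\varepsilon=\rho'$.
\item Suppose that $(\rho,\sigma)$ is not $\omega$-compatible. Then there is $g>0$, depending only on $\rho$, $\sigma$, and $\omega$, such that every catalytic transformation of $(\rho,\sigma)$ to a pair $(\rho',\eta)$, with any reference $\omega^{\otimes m}$, satisfies
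\begin{equation}
D(\rho'\Vert\eta)\leq D(\rho\Vert\sigma)-g .
\end{equation}
\end{enumerate}
Consequently, (a) and (b) are equivalent for all pairs if and only if $\Gamma_\omega=\{0\}$.
\end{theorem}

The condition $\Gamma_\omega=\{0\}$ says that the logarithms of the eigenvalue ratios of $\omega$ generate a dense subgroup of $\mathbb{R}$. It fails for every qubit state. It holds for $\operatorname{diag}(1,2,3)/6$, since $\ln3/\ln2$ is irrational.

When one of the pairs commutes, Theorem~\ref{thm:approx} reduces to a single inequality.

\begin{corollary}
\label{cor:one}
If $[\rho',\sigma']=0$, then $\Delta=D_M(\rho\Vert\sigma)-D(\rho'\Vert\sigma')$. If $[\rho,\sigma]=0$, then $\Delta=D(\rho\Vert\sigma)-\widehat D(\rho'\Vert\sigma')$.
\end{corollary}

When both commute, we obtain Theorem~1 of \cite{RW} without its rationality and spectral assumptions.

\begin{corollary}
\label{cor:classical}
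Let $(p,q)$ and $(p',q')$ be pairs of probability distributions on finite alphabets, with $q$ and $q'$ of full support. The following are equivalent:
\begin{enumerate}
\item Either $D(p\Vert q)>D(p'\Vert q')$ and $D_0(p\Vert q)\geq D_0(p'\Vert q')$, or the law of $p/q$ under $q$ equals the law of $p'/q'$ under $q'$.
\item For every $\gamma>0$, a classical channel performs a catalytic transformation of $(p,q)$ to $(p',q')$ with correlation less than $\gamma$, using a catalyst $(r,\eta)$ with $r$ of full support.
\end{enumerate}
\end{corollary}

\section{Discussions and Implications}

The relative entropy criterion already fails for a Gibbs-preserving transformation of one qubit. Take
\begin{equation}
\sigma=\sigma'=\operatorname{diag}(\tfrac1{10},\tfrac9{10}),\quad
\rho=\operatorname{diag}(\tfrac45,\tfrac15),
\end{equation}
and $\rho'=\proj{+}$. Then $D(\rho\Vert\sigma)\approx1.36$, whereas
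\begin{align}
D(\rho'\Vert\sigma')&=\ln(10/3)\approx1.20,\\
\widehat D(\rho'\Vert\sigma')&=\ln(50/9)\approx1.71 .
\end{align}
The free energy decreases strictly. Yet Theorem~\ref{thm:approx} and Corollary~\ref{cor:one} show that the output stays a fixed distance from $\rho'$ for all catalysts with trivial Hamiltonian, whatever their dimension and correlation. The same holds for all catalysts that commute with their Hamiltonian.

Theorems~\ref{thm:exact} and \ref{thm:ref} together address the question of \cite{RW} about other references. For a commuting catalyst, the spectrum of the reference is irrelevant, as long as its largest eigenvalue is small. For a noncommuting catalyst, the spectrum matters through its arithmetic. If all energy gaps of the catalyst are multiples of one fixed unit, then some input pairs lose a fixed amount of relative entropy in every conversion to a pair $(\rho',\eta)$. Two incommensurate gaps remove this loss. Table~\ref{table} summarizes the criteria.

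\begin{table*}
\begin{tabular}{|l||c|c|c|}
\hline
Commuting pairs & Reference $\eta$ & Reference $\omega^{\otimes m}$ with $\Gamma_\omega=\{0\}$ & Unrestricted reference\\
\hline\hline
Both & $D\geq D'$ \cite{RW} & $\bm{D\geq D'}$ & $D\geq D'$ \cite{Muller,RW}\\
\hline
Target only & $\bm{D_M\geq D'}$ & $\bm{D\geq D'}$ & $D\geq D'$ \cite{SS}\\
\hline
Input only & $\bm{D\geq\widehat D'}$ & $\bm{D\geq D'}$ & $D\geq D'$ \cite{SS}\\
\hline
Neither & $\bm{\Delta\geq0}$ & $\bm{D\geq D'}$ & $D\geq D'$ \cite{SS}\\
\hline
\end{tabular}
\caption{Necessary and sufficient conditions for approximate catalytic transformations. Unprimed divergences refer to the input pair and primed ones to the target pair. Bold entries are proved in this paper.}
\label{table}
\end{table*}

The threshold $\Delta_*=0$ also behaves differently for quantum pairs. By Corollary~\ref{cor:classical}, commuting pairs of equal relative entropy are exactly convertible only if no catalyst is needed. Appendix~\ref{sec:example} gives noncommuting pairs with $\Delta=\Delta_*=0$ for which exact conversion is possible with a catalyst and impossible without one. So the first inequality in statement 1 of Theorem~\ref{thm:exact} cannot be made strict, even after excluding conversions that need no catalyst.

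\section{Related work}

M\"uller \cite{Muller} proved the free-energy criterion for correlated catalysis of classical states, and \cite{RW} extended it to pairs. The closest quantum results are Theorem~3 of \cite{SS} and Theorem~14 of \cite{Shiraishi}. The latter gives exact conversion when $\rho'$ has full rank and \eqref{eq:umegaki} is strict. Both choose the reference according to the task. For full-rank $\sigma$ and $\sigma'$, Theorem~\ref{thm:ref} strengthens both by fixing $\omega$ beforehand. Wilming \cite{Wilming} solved the exact problem for unitary dynamics and asked about exact thermodynamic conversions, pointing to the rationality assumption of \cite{RW}. Rubboli and Tomamichel \cite{RT} showed that small correlation can force the catalyst to be large. We do not optimize its size.

The inequality in \eqref{eq:admissible} is an operator form of the Gibbs-stochastic condition of Alhambra, Masanes, Oppenheim, and Perry \cite{AMOP}, with $w_j$ as the work. Their weight is unbounded and is not restored. Weights with a ground state are studied in \cite{LMH}. The grouping of eigenvectors in Appendix~\ref{sec:pf1} is the embedding idea of \cite{Brandao}, also used in \cite{RW}. The maximality of $\widehat D$, which enters Corollary~\ref{cor:one}, is due to Matsumoto \cite{Matsumoto}.

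Many copies of a fixed state serve as catalysts in \cite{LS}, where the catalyst is returned only approximately. The three possible forms of $\Gamma_\omega$, and the approximate factorization in Lemma~\ref{lem:embed}, are finite-dimensional counterparts of the asymptotic ratio set of Araki and Woods \cite{AW}. Groups generated by energy gaps also constrain catalysis under time-covariant channels \cite{LZ}. There the constraint comes from the covariance of the channel. Our channels are arbitrary, and the constraint comes from the reference.

\section{Conclusion}

With a maximally mixed reference, approximate catalytic relative majorization of quantum pairs is governed by all chain-rule divergences together, or equivalently by the sign of $\Delta$. Exact transformations are governed by $\Delta_*$ whenever it is nonzero. With references $\omega^{\otimes m}$, relative entropy alone decides approximate conversion for all pairs precisely when $\Gamma_\omega=\{0\}$.

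Three problems are not solved here. We do not decide exact conversion of noncommuting pairs when $\Delta_*=0$. For pairs that are not $\omega$-compatible, with $\omega$ not maximally mixed, we give an obstruction but no complete criterion. We also do not characterize exact conversion to a singular $\rho'$ with noncommuting catalysts.

\begin{thebibliography}{99}
\bibitem{Blackwell} D.~Blackwell, Ann. Math. Statist. \textbf{24}, 265 (1953).
\bibitem{WW} X.~Wang and M.~M. Wilde, Phys. Rev. Research \textbf{1}, 033170 (2019).
\bibitem{BST} F.~Buscemi, D.~Sutter, and M.~Tomamichel, Quantum \textbf{3}, 209 (2019).
\bibitem{JP} D.~Jonathan and M.~B. Plenio, Phys. Rev. Lett. \textbf{83}, 3566 (1999).
\bibitem{Muller} M.~P. M\"uller, Phys. Rev. X \textbf{8}, 041051 (2018).
\bibitem{RW} S.~Rethinasamy and M.~M. Wilde, Phys. Rev. Research \textbf{2}, 033455 (2020), arXiv:1912.04254.
\bibitem{SS} N.~Shiraishi and T.~Sagawa, Phys. Rev. Lett. \textbf{126}, 150502 (2021), arXiv:2010.11036.
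\bibitem{SSP} P.~Skrzypczyk, A.~J. Short, and S.~Popescu, Nat. Commun. \textbf{5}, 4185 (2014).
\bibitem{AMOP} \'A.~M. Alhambra, L.~Masanes, J.~Oppenheim, and C.~Perry, Phys. Rev. X \textbf{6}, 041017 (2016).
\bibitem{DFLY} R.~Duan, Y.~Feng, X.~Li, and M.~Ying, Phys. Rev. A \textbf{71}, 042319 (2005).
\bibitem{Shiraishi} N.~Shiraishi, Correlated catalyst in quantum thermodynamics, arXiv:2407.10097.
\bibitem{Wilming} H.~Wilming, Quantum \textbf{6}, 858 (2022), arXiv:2205.08915.
\bibitem{RT} R.~Rubboli and M.~Tomamichel, Phys. Rev. Lett. \textbf{129}, 120506 (2022).
\bibitem{LMH} P.~Lipka-Bartosik, P.~Mazurek, and M.~Horodecki, Quantum \textbf{5}, 408 (2021).
\bibitem{Brandao} F.~Brand\~ao, M.~Horodecki, N.~Ng, J.~Oppenheim, and S.~Wehner, Proc. Natl. Acad. Sci. USA \textbf{112}, 3275 (2015).
\bibitem{Matsumoto} K.~Matsumoto, Reverse test and characterization of quantum relative entropy, arXiv:1010.1030.
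\bibitem{LS} P.~Lipka-Bartosik and P.~Skrzypczyk, Phys. Rev. X \textbf{11}, 011061 (2021).
\bibitem{AW} H.~Araki and E.~J. Woods, Publ. Res. Inst. Math. Sci. \textbf{4}, 51 (1968).
\bibitem{LZ} S.~Lai and D.-J. Zhang, Exact catalysts preserve residual symmetries, arXiv:2612.29838.
\bibitem{HM} F.~Hiai and M.~Mosonyi, Rev. Math. Phys. \textbf{29}, 1750023 (2017).
\bibitem{JRSWW} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter, Ann. Henri Poincar\'e \textbf{19}, 2955 (2018).
\bibitem{AF} R.~Alicki and M.~Fannes, J. Phys. A \textbf{37}, L55 (2004).
\end{thebibliography}

\appendix

\section{Notations and Definitions}
\label{sec:notation}

\subsection{Divergences}

The measured relative entropy $D_M(\rho\Vert\sigma)$ is the supremum, over finite POVMs, of the relative entropy of the two outcome distributions. The Belavkin--Staszewski relative entropy is
\begin{equation}
\widehat D(\rho\Vert\sigma):=\Tr[\sigma K\ln K],\qquad K:=\sigma^{-1/2}\rho\sigma^{-1/2}.
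\end{equation}
All of $D$, $D_M$, and $\widehat D$ obey data processing \cite{Matsumoto,HM}. For $D$ and $\widehat D$, \eqref{eq:chain} follows by substitution. For $D_M$, let $\Pi_x$ be the block projections. On block-diagonal states, a POVM $\{M_z\}$ is a coarse-graining of $\{\Pi_xM_z\Pi_x\}$. So it is optimal to measure the block first, and \eqref{eq:chain} follows from the classical chain rule.

Applying \eqref{eq:chain} to one-dimensional blocks shows that every chain-rule divergence equals $D$ on commuting pairs. Data processing then gives
\begin{equation}
D_M\leq\DD\leq\widehat D .
\label{eq:sandwich}
\end{equation}
For the upper bound \cite{Matsumoto}, take the spectral decomposition $K=\sum_ik_iE_i$ and put $q_i:=\Tr[\sigma E_i]$ and $p_i:=k_iq_i$. Then $D(p\Vert q)=\widehat D(\rho\Vert\sigma)$, and the channel $i\mapsto\sigma^{1/2}E_i\sigma^{1/2}/q_i$ takes $(p,q)$ to $(\rho,\sigma)$.

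Every catalytic transformation satisfies the standard identity
\begin{multline}
D(\rho\Vert\sigma)-D(\rho'\Vert\sigma')=D(\tau\Vert\rho'\otimes r)\\
+\big[D(\rho\otimes r\Vert\sigma\otimes s)-D(\tau\Vert\sigma'\otimes s)\big],
\label{eq:balance}
\end{multline}
and both terms on the right are non-negative.

\subsection{Completely Positive Maps}

We write $\cN\leq\cM$ if $\cM-\cN$ is completely positive. For completely positive maps, $\cN\leq M\cM$ holds for some number $M$ if and only if the Choi support of $\cN$ lies in that of $\cM$. We let $\lambda$ be the smallest among the eigenvalues of $\sigma$ and $\sigma'$.

If $\cG$ is feasible in \eqref{eq:delta0}, then $\cG^\dagger(P')\geq P$, and so $\mu\Tr[P'\sigma']\geq\Tr[P\sigma]$. When $[P',\sigma']=0$, equality is attained by $\cG(X)=\Tr[PX]\,P'\sigma'/\Tr[P'\sigma']$. This proves the formula for $\Delta_0$ stated after \eqref{eq:delta0}.

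\subsection{Pinching Modulo a Group}

Let $G$ be the additive group generated by the numbers $\ln(\omega_a/\omega_{a'})$, where $\omega_a$ are the eigenvalues of $\omega$. Its closure $\overline G$ is $\{0\}$, or $h\mathbb{Z}$ for some $h>0$, or $\mathbb{R}$. Correspondingly, $\Gamma_\omega$ is $\mathbb{R}$, or $(2\pi/h)\mathbb{Z}$, or $\{0\}$.

For a full-rank state $\nu$, put two eigenvectors in the same \textit{block} if the logarithms of their eigenvalues differ by an element of $\overline G$. Let $\cP_\nu$ be the pinching onto these blocks. In each of the three cases, $\cP_\nu(X)=X$ if and only if $[X,\nu^{it}]=0$ for all $t\in\Gamma_\omega$. Comparing matrix elements in a product eigenbasis gives
\begin{equation}
\Tr_2\circ\,\cP_{\nu_1\otimes\nu_2}=\cP_{\nu_1}\circ\Tr_2 .
\label{eq:pinch}
\end{equation}

\section{Technical Lemmas}
\label{sec:lemmas}

The first lemma is standard, and the last two are quoted from the literature.

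\begin{lemma}[Completion]
\label{lem:complete}
Let $\sigma$ and $\sigma'$ be full-rank states, and let $\cG$ be completely positive and trace non-increasing with $\cG(\sigma)\leq\sigma'$. Then there is a channel $\cE\geq\cG$ with $\cE(\sigma)=\sigma'$. It satisfies $\cE(\rho)=\cG(\rho)$ for every state $\rho$ with $\Tr\cG(\rho)=1$.
\end{lemma}

\begin{proof}
If $\Tr\cG(\sigma)=1$, then $\cG$ is a channel because $\sigma>0$, and $\cG(\sigma)=\sigma'$. Otherwise take
\begin{equation*}
\cE(X):=\cG(X)+\big(\Tr X-\Tr\cG(X)\big)\frac{\sigma'-\cG(\sigma)}{1-\Tr\cG(\sigma)} .\qedhere
\end{equation*}
\end{proof}

\begin{lemma}[Discretization]
\label{lem:grid}
Let $\delta\in(0,1)$ and $R:=-\ln(\lambda\delta)$. Let $\Delta^{(\delta)}$ be the largest value of an admissible instrument having one map for each weight in $\delta\mathbb{Z}\cap[-R-2\delta,R]$. This is a semidefinite program, and
\begin{equation}
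\Delta^{(\delta)}\leq\Delta\leq\Delta^{(\delta)}+3\delta .
\label{eq:grid}
\end{equation}
Moreover, $\Delta$ is finite and upper semicontinuous in $\rho'$.
\end{lemma}

\begin{proof}
The channel $X\mapsto\Tr[X]\rho'$ with weight $\ln\lambda$ is admissible, so $\Delta>-\infty$. Take any admissible instrument and clip its weights to $[-R,R]$. This increases $\cW(\sigma)$ by at most $e^{-R}\cT(\sigma)\leq\delta\sigma'$. Since $\rho\leq\sigma/\lambda$, it decreases the value by at most
\begin{equation}
\sum_je^{w_j-R}\Tr\cN_j(\rho)\leq\delta\Tr\cW(\sigma)\leq\delta .
\end{equation}
Subtracting $\delta$ from every weight restores admissibility. Now round the weights down to $\delta\mathbb{Z}$ and add up maps of equal weight. This proves \eqref{eq:grid}.

The instruments with the given weights and with $\cW(\sigma)\leq\sigma'$ form a compact set that does not depend on $\rho'$. On this set, both the value and $\cT(\rho)$ are continuous. Hence $\Delta^{(\delta)}$ is upper semicontinuous in $\rho'$, and so is its uniform limit $\Delta$.
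\end{proof}

\begin{lemma}[Duality]
\label{lem:dual}
Equation \eqref{eq:dual} holds, and $\Delta$ is concave in $\rho'$.
\end{lemma}

\begin{proof}
Take an admissible instrument of value $v$, and consider the two pairs
\begin{gather}
\Big(\bigoplus_j\cN_j(\rho),\ \bigoplus_j\cN_j(\sigma)\Big),\\
\Big(\bigoplus_j\cN_j(\rho)\oplus0,\ \bigoplus_je^{w_j}\cN_j(\sigma)\oplus(\sigma'-\cW(\sigma))\Big),
\end{gather}
each restricted to the support of its second state. A channel takes $(\rho,\sigma)$ to the first pair. Adding up the blocks takes the second pair to $(\rho',\sigma')$. By \eqref{eq:chain}, the value of $\DD$ on the first pair minus its value on the second is $v$. Thus $v\leq\DD(\rho\Vert\sigma)-\DD(\rho'\Vert\sigma')$, which is one half of \eqref{eq:dual}.

For the other half, let $\xi$ be a state on $B$ and let $Z>0$. Let $f(\xi,Z)$ be the supremum of the value subject to $\cT(\rho)=\xi$ and $\cW(\sigma)\leq Z$. Rescaling $Z$ only shifts the weights, so $f$ is finite by Lemma~\ref{lem:grid}. Two instruments can be mixed by taking the union of their rescaled maps, so $f$ is concave.

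Suppose first that $\rho'$ has full rank. Then $(\rho',\sigma')$ is in the relative interior of the domain of $f$. So there are Hermitian $X$ and $Y$ with
\begin{equation}
f(\xi,Z)\leq\Delta-\Tr[X(\xi-\rho')]+\Tr[Y(Z-\sigma')]
\label{eq:super}
\end{equation}
for all $\xi$ and $Z$. For a pair $(\alpha,\zeta)$ on any system, define
\begin{multline}
F(\alpha\Vert\zeta):=\sup\Big\{\sum_jw_j\Tr\cN_j(\alpha)\\
+\Tr[X\cT(\alpha)]-\Tr[Y\cW(\zeta)]\Big\},
\end{multline}
where the supremum is over all weighted instruments from that system to $B$. Use \eqref{eq:super} with $\xi=\cT(\rho)$ and $Z=\cW(\sigma)+tI$, and let $t\downarrow0$. This gives
\begin{align}
F(\rho\Vert\sigma)&\leq\Delta+\Tr[X\rho']-\Tr[Y\sigma']\nonumber\\
&\leq\Delta+F(\rho'\Vert\sigma'),
\label{eq:F}
\end{align}
where the last step uses the identity channel with weight zero.

The first line of \eqref{eq:F} forces $Y>0$. Otherwise, preparing a state $\xi$ with $\Tr[Y\xi]\leq0$ and a large weight would make $F(\rho\Vert\sigma)$ infinite. If $Y\geq yI$ and $\zeta\geq z\alpha$ with $y,z>0$, then
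\begin{equation}
F(\alpha\Vert\zeta)\leq\Vert X\Vert_\infty+\sup_w\,(w-yze^w)<\infty .
\end{equation}
So $F$ is finite on all pairs. It obeys data processing, because a channel followed by a weighted instrument is a weighted instrument.

Next consider a direct sum $(\bigoplus p_x\alpha_x,\bigoplus q_x\zeta_x)$. A weighted instrument restricts to one on each block. Conversely, any choice of instruments on the blocks is realized by first measuring $x$. The supremum therefore splits into one supremum per block. If $p_x>0$, shifting all weights by $\ln(p_x/q_x)$ shows that block $x$ contributes $p_x\ln(p_x/q_x)+p_xF(\alpha_x\Vert\zeta_x)$. If $p_x=0$, it contributes zero, approached as the weights tend to $-\infty$. Hence $\DD:=F-F(1\Vert1)$ is a chain-rule divergence, and \eqref{eq:F} proves \eqref{eq:dual} for full-rank $\rho'$.

For general $\rho'$, put $\rho'_\varepsilon:=(1-\varepsilon)\rho'+\varepsilon\sigma'$. Data processing gives $\DD(\rho'_\varepsilon\Vert\sigma')\leq\DD(\rho'\Vert\sigma')$. So the right side of \eqref{eq:dual} is at most $f(\rho'_\varepsilon,\sigma')$. Let $\varepsilon\downarrow0$ and use upper semicontinuity.
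\end{proof}

\begin{lemma}[Embedding in tensor powers]
\label{lem:embed}
Let $\nu$ be a full-rank state. There are channels $\cA_m$ and $\cB_m$ such that $\cA_m(\nu)=\omega^{\otimes m}$, $\cB_m(\omega^{\otimes m})=\nu$, and $\cB_m\circ\cA_m\to\cP_\nu$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Let $\mu_m$ be the law of $\sum_{k=1}^m\ln\omega_{a_k}$, where the letters $a_k$ are independent with distribution $(\omega_a)_a$. The eigenvalue $e^\ell$ of $\omega^{\otimes m}$ has multiplicity $e^{-\ell}\mu_m(\ell)$. We claim that, for every $g\in G$,
\begin{equation}
\sum_\ell|\mu_m(\ell+g)-\mu_m(\ell)|\to0 .
\label{eq:shift}
\end{equation}
By the triangle inequality, it suffices to treat $g=\ln(\omega_a/\omega_{a'})$ with $a\neq a'$. Condition on the set of positions carrying $a$ or $a'$, and on all other letters. The sum is then a constant plus $g$ times a binomial variable, whose number of trials tends to infinity in probability. By unimodality, the $\ell_1$ distance between a binomial law and its unit shift is twice its largest atom. This tends to zero, which proves \eqref{eq:shift}.

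Fix $t\in(0,1)$. Let $\nu_i$ be the eigenvalues of $\nu$, and let $b(i)$ be the block of $i$. By the definition of the blocks, there are $z_b>0$ and $g_i\in G$ such that
\begin{equation}
t\nu_i\leq\tilde\nu_i:=z_{b(i)}e^{g_i}\leq\nu_i .
\end{equation}
Set
\begin{equation}
n_b(\ell):=\big\lfloor z_be^{-\ell}\min_i\mu_m(\ell+g_i)\big\rfloor .
\end{equation}
For each $b$ and $\ell$, select $n_b(\ell)$ families from an eigenbasis of $\omega^{\otimes m}$. Each family contains one vector of eigenvalue $e^{\ell+g_i}$ for every $i$ in block $b$. All selected vectors can be taken distinct, because the number required at eigenvalue $e^{\ell}$ is
\begin{equation}
\sum_in_{b(i)}(\ell-g_i)\leq\sum_i\tilde\nu_i\,e^{-\ell}\mu_m(\ell)\leq e^{-\ell}\mu_m(\ell).
\end{equation}
On the span of one family, $\omega^{\otimes m}$ equals $e^\ell/z_b$ times the block $\tilde\nu^{(b)}$ of $\operatorname{diag}(\tilde\nu_i)$. Hence, up to a unitary,
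\begin{equation}
\omega^{\otimes m}=\Big(\bigoplus_b\tilde\nu^{(b)}\otimes\zeta_b\Big)\oplus\zeta_{\mathrm{rest}},
\label{eq:factor}
\end{equation}
with $\Tr\zeta_b=\sum_\ell n_b(\ell)e^\ell/z_b\leq1$.

At most $(m+1)^{\dim\omega}$ values of $\ell$ have $\min_i\mu_m(\ell+g_i)>0$, and each satisfies $e^\ell=O(\Vert\omega\Vert_\infty^m)$. Since $\Vert\omega\Vert_\infty<1$, the floors change $\Tr\zeta_b$ by $o(1)$. By \eqref{eq:shift}, $\sum_\ell\min_i\mu_m(\ell+g_i)\to1$. Thus $\Tr\zeta_b\geq t$ for all $b$ when $m$ is large.

Define $\cA(X):=t^2\bigoplus_bX^{(b)}\otimes\zeta_b/\Tr\zeta_b$, where $X^{(b)}$ are the diagonal blocks of $X$. Let $\cB$ pinch onto the summands of \eqref{eq:factor}, discard the last summand, and trace out the second factor of the others. Both maps are completely positive and trace non-increasing. They satisfy $\cA(\nu)\leq\omega^{\otimes m}$, $\cB(\omega^{\otimes m})\leq\nu$, and $\cB\circ\cA=t^2\cP_\nu$. Lemma~\ref{lem:complete} completes them to channels with $\cB_m\circ\cA_m\geq t^2\cP_\nu$. This composition is within $2(1-t^2)$ of $\cP_\nu$ in diamond norm. Finally, let $t\uparrow1$ slowly enough as $m\to\infty$.
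\end{proof}

\begin{lemma}[Many-copy conversion \cite{WW,BST}]
\label{lem:iid}
Suppose that $D(\rho\Vert\sigma)>D(\rho'\Vert\sigma')$. For each $\delta>0$ and all sufficiently large $n$, there is a channel $\cM$ with $\cM(\sigma^{\otimes n})=\sigma'^{\otimes n}$ and $\Vert\cM(\rho^{\otimes n})-\rho'^{\otimes n}\Vert_1\leq\delta$.
\end{lemma}

\begin{lemma}[Recoverability \cite{JRSWW}]
\label{lem:recover}
Let a channel $\Lambda$ take the pair $(\alpha,\zeta)$ to the pair $(\alpha',\zeta')$. Define the channels
\begin{equation}
\cR_t(X):=\zeta^{\frac{1-it}2}\Lambda^\dagger\!\big(\zeta'^{\frac{-1+it}2}X\zeta'^{\frac{-1-it}2}\big)\zeta^{\frac{1+it}2}
\end{equation}
and the density $\varphi(t):=\frac\pi2(1+\cosh\pi t)^{-1}$. Then
\begin{equation}
D(\alpha\Vert\zeta)-D(\alpha'\Vert\zeta')\geq\frac14\int\varphi(t)\Vert\alpha-\cR_t(\alpha')\Vert_1^2\,dt .
\end{equation}
\end{lemma}

The bound in \cite{JRSWW} has $-\ln\mathsf F$ in place of $\frac14\Vert\alpha-\cR_t(\alpha')\Vert_1^2$, where $\mathsf F$ is the squared fidelity of the two states. The form above follows from $-\ln\mathsf F\geq1-\mathsf F$ and the Fuchs--van de Graaf inequality.

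\section{Proof of Theorem 1}
\label{sec:pf1}

\textbf{Proving 1)}

We may assume that $r$ has full rank. Indeed, its support projection $\Pi$ commutes with $s$. Compress the input and output of $\Lambda$ by $I\otimes\Pi$. The resulting map takes $\rho\otimes r$ to $\tau$, and it takes $\sigma\otimes\Pi s$ to an operator below $\sigma'\otimes\Pi s$. Now normalize $\Pi s$ and apply Lemma~\ref{lem:complete}.

In a common eigenbasis of $r$ and $s$, with eigenvalues $r_x$ and $s_x$, define
\begin{equation}
\Lambda_{xy}(X):=\langle y|\Lambda(X\otimes\proj{x})|y\rangle .
\end{equation}
Each $\sum_y\Lambda_{xy}$ is a channel, and
\begin{equation}
\sum_xs_x\Lambda_{xy}(\sigma)=s_y\sigma',\quad
\sum_xr_x\Tr\Lambda_{xy}(\rho)=r_y .
\label{eq:conv}
\end{equation}
Consider the weighted instrument
\begin{equation}
\cN_{xy}:=r_x\Lambda_{xy},\qquad w_{xy}:=\ln\frac{r_y}{s_y}-\ln\frac{r_x}{s_x}.
\end{equation}
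It has $\cT(\rho)=\Tr_C\tau=\rho'$. The first identity in \eqref{eq:conv} gives $\cW(\sigma)=\sum_yr_y\sigma'=\sigma'$. The channel $\cE:=\sum_{x,y}s_x\Lambda_{xy}$ takes $\sigma$ to $\sigma'$, and it has the same Choi support as $\cT$. So the instrument is regular.

By the second identity in \eqref{eq:conv}, both marginals of the distribution $\Tr\cN_{xy}(\rho)$ equal $(r_x)_x$. The value is therefore zero, and $\Delta_*\geq0$. Finally, $\cE(\rho)$ is bounded by a multiple of $\cT(\rho)=\rho'$. So $\cE$ is feasible in \eqref{eq:delta0} with $\mu=1$, and $\Delta_0\geq0$.\\

\textbf{Proving 2)}

Fix a regular instrument of value $v>0$, and put $p_j:=\Tr\cN_j(\rho)$. The maps $\cT$, $\cW$, and $\cE$ have the same Choi support. Choose $M\geq1$ such that each of them is at most $M$ times each of the others. Set
\begin{align}
\delta&:=v/3,& k_j&:=\lfloor w_j/\delta\rfloor-2,\nonumber\\
\kappa&:=(1-e^{-\delta})/2,& \theta&:=\kappa/M,
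\end{align}
and $a:=(1-e^{-\delta})/(4M)$. Since $k_j>w_j/\delta-3$,
\begin{equation}
\sum_jp_jk_j>0 .
\label{eq:drift}
\end{equation}
None of these constants depends on the integer $L$ below.

\textit{The ladder.} Let $L$ be large, put $\beta:=ae^{-\delta L}(e^\delta-1)$, and let $s>0$ satisfy $\Vert s\Vert_\infty\leq\beta$. By adding eigenvectors of $s$ one at a time, form disjoint groups $x=1,\ldots,L$ whose total probabilities $s_x$ satisfy
\begin{equation}
ae^{-\delta x}\leq s_x\leq ae^{-\delta(x-1)} .
\label{eq:levels}
\end{equation}
This is possible because each interval has length at least $\beta$ and $b:=\sum_{x\geq1}s_x\leq1/(4M)$. The remaining eigenvectors form group $0$, with probability $s_0=1-b\geq3/4$. Let $\Pi_x$ project onto group $x$, and put $\hat s_x:=\Pi_xs/s_x$.

We construct a channel of the form
\begin{equation}
\Lambda(X):=\sum_{x,y=0}^L\frac1{s_x}\cF_{xy}\big(\Tr_C[(I\otimes\Pi_x)X]\big)\otimes\hat s_y .
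\end{equation}
This is a channel with $\Lambda(\sigma\otimes s)=\sigma'\otimes s$, provided that all $\cF_{xy}$ are completely positive and
\begin{equation}
\sum_y\Tr\cF_{xy}(X)=s_x\Tr X,\quad
\sum_x\cF_{xy}(\sigma)=s_y\sigma' .
\label{eq:flow}
\end{equation}

For $x,y\geq1$, define
\begin{equation}
\cF_{xy}:=s_x\Big[(1-\theta)\sum_{j:\,k_j=y-x}\cN_j+\theta\,\bm1_{x=y}\,\cT\Big].
\end{equation}
If $y-x=k_j$, then \eqref{eq:levels} gives $s_x/s_y\leq e^{\delta(k_j+1)}\leq e^{w_j-\delta}$. Hence
\begin{equation}
\sum_{x\geq1}\cF_{xy}\leq s_y(e^{-\delta}+\theta M)\cW=(1-\kappa)s_y\cW .
\label{eq:slack}
\end{equation}
Group $0$ absorbs whatever leaves the ladder and supplies whatever is missing. For $x,y\geq1$, define
\begin{align}
\cF_{x0}&:=s_x\cT-\sum_{y'\geq1}\cF_{xy'},\\
\cF_{0y}&:=s_y\cW-\sum_{x'\geq1}\cF_{x'y},\\
\cF_{00}&:=\cE-b(\cT+\cW)+\sum_{x',y'\geq1}\cF_{x'y'} .
\end{align}
These maps are completely positive. The first is $(1-\theta)s_x$ times the sum of those $\cN_j$ with $x+k_j\notin\{1,\ldots,L\}$. The second satisfies $\cF_{0y}\geq\kappa s_y\cW$ by \eqref{eq:slack}. The third satisfies $\cF_{00}\geq(1-2Mb)\cE\geq0$. Summing over $0,\ldots,L$, we find, for $x,y\geq1$,
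\begin{align}
\sum_{y'}\cF_{xy'}&=s_x\cT,&\sum_{y'}\cF_{0y'}&=\cE-b\cT,\label{eq:rows}\\
\sum_{x'}\cF_{x'y}&=s_y\cW,&\sum_{x'}\cF_{x'0}&=\cE-b\cW .
\end{align}
Since $\cW(\sigma)=\cE(\sigma)=\sigma'$, these identities imply \eqref{eq:flow}.

\textit{The catalyst.} Consider the Markov chain with transition probabilities $Q(y|x):=\Tr\cF_{xy}(\rho)/s_x$. From $x\geq1$, it steps by $k_j$ with probability $(1-\theta)p_j$ and idles with probability $\theta$. It goes to $0$ if the step leaves $\{1,\ldots,L\}$. From $0$, it goes to $y\geq1$ with probability at least $\kappa s_y/M$. By \eqref{eq:drift}, some positive step has positive probability, so $0$ is reachable from every level. The chain is thus irreducible, and it has a stationary distribution $(r_x)_x$ of full support.

Put $r:=\sum_xr_x\hat s_x$. This state has full rank and commutes with $s$. By stationarity, $\Tr_B\Lambda(\rho\otimes r)=r$.

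The unrestricted walk with the same steps has positive drift. With some probability $p_+>0$, it never goes below its starting point. Indeed, its infimum is almost surely finite by the law of large numbers, and any fixed number of initial steps can all be positive. On this event, the chain started at $1$ needs at least $L/k_{\max}$ steps to reach $0$, where $k_{\max}:=\max_jk_j$. Since $1/r_0$ is the mean return time to $0$,
\begin{equation}
\frac1{r_0}\geq\frac{\kappa ae^{-\delta}}M\,p_+\,\frac L{k_{\max}} .
\label{eq:kac}
\end{equation}
So $r_0=O(1/L)$, uniformly in $s$.

\textit{The exact output.} By \eqref{eq:rows}, the output on $B$ is
\begin{multline}
(1-r_0)\rho'+\frac{r_0}{s_0}\big(\cE(\rho)-b\rho'\big)\\
=\rho'+\frac{r_0}{s_0}\big(\cE(\rho)-\rho'\big).
\label{eq:error}
\end{multline}
To remove the error, put $u:=r_0/(s_0-r_0)$, and take $L$ so large that $0<u\leq\theta/M$. For every $x\geq1$, add $us_x(\cT-\cE)$ to $\cF_{xx}$ and subtract it from $\cF_{0x}$. Complete positivity is preserved, because $u\cE\leq\theta\cT$ and $u\cT\leq\kappa\cW$. The sums over the first index are unchanged, and $\cT-\cE$ has traceless outputs. So \eqref{eq:flow} still holds, and $Q$ and $r$ are unchanged. The output changes by
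\begin{multline}
u\Big(1-r_0-\frac{r_0b}{s_0}\Big)\big(\rho'-\cE(\rho)\big)\\
=\frac{r_0}{s_0}\big(\rho'-\cE(\rho)\big),
\end{multline}
which cancels the error in \eqref{eq:error}. Thus $\Lambda$ is an exact catalytic transformation.

\textit{The correlation.} Let $X$ and $Y$ be the group of the catalyst before and after $\Lambda$. Let $J$ be independent of $X$, equal to $j$ with probability $(1-\theta)p_j$ and to ``idle'' with probability $\theta$. When $X\geq1$, the variable $J$ is the outcome that drives the step. When $X=0$, it is ignored. Let $Z:=(X,Y)$ if $X=0$ or $Y=0$, and let $Z$ be a fixed symbol otherwise.

When $X\geq1$, the conditional output state is $\cN_j(\rho)/p_j$ for $J=j$, and it is $\rho'+(u/\theta)(\rho'-\cE(\rho))$ for the idle outcome. When $X=0$, it is determined by $Y$. So the conditional output state is a function of $(J,Z)$. Also, $X$ is a function of $(J,Z,Y)$. By data processing,
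\begin{align}
D(\tau\Vert\rho'\otimes r)&\leq H(Y)-H(Y|JZ)\nonumber\\
&\leq H(Y)-H(X|JZ)\nonumber\\
&\leq H(Y)-H(X|J)+H(Z)\nonumber\\
&=H(Z).
\end{align}
The last step uses independence and stationarity. The variable $Z$ differs from the fixed symbol with probability at most $2r_0$, and it has $2L+1$ other values. By \eqref{eq:kac}, $H(Z)=O(L^{-1}\ln L)$, uniformly in $s$. This is less than $\gamma$ for large $L$.\\

\textbf{Proving 3)}

Define the channel
\begin{equation}
\cR(X):=\Tr[PX]\rho'+\Tr[(I-P)X]\sigma' .
\end{equation}
Its Choi support is the orthogonal complement of the range of $P^{\mathsf T}\otimes(I-P')$. Therefore a completely positive map $\cN$ is bounded by a multiple of $\cR$ if and only if $\cN(\rho)$ is supported in $P'$.

In the first two cases, we choose a channel $\cE$ that has the Choi support of $\cR$ and satisfies $\cE(\sigma)=\sigma'$, and we choose a nonzero projection $E$. If $\rho'$ has full rank, take $\cE(X):=\Tr[X]\sigma'$ and $E:=I$. If $\Delta_0>0$, let $\cG$ be feasible in \eqref{eq:delta0} with $\mu<1$. Then $P\neq I$, since otherwise $\cG$ would preserve the trace. Take $E:=I-P$, and obtain $\cE$ by applying Lemma~\ref{lem:complete} to $(1-t)\cG+t\cR$ for a small $t>0$.

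Now take any admissible instrument of value $v$, and let $\varepsilon\in(0,1)$. Put
\begin{align}
\Sigma&:=\sigma'-(1-\varepsilon)\cW(\sigma)-\varepsilon\lambda\cR(\sigma)\geq0,\\
\cM(X)&:=\Tr[EX]\,\Sigma/\Tr[E\sigma].
\end{align}
In both cases $\cM(\rho)$ is supported in $P'$, so $c\cM\leq\varepsilon\cR$ for some $c>0$. Form a new instrument from the maps $(1-\varepsilon)\cN_j$ with weights $w_j$, the map $\varepsilon\cR-c\cM$ with weight $\ln\lambda$, and the map $c\cM$ with weight $\ln(\lambda+1/c)$.

Its sum $(1-\varepsilon)\cT+\varepsilon\cR$ takes $\rho$ to $\rho'$ and has the Choi support of $\cR$. Its weighted sum takes $\sigma$ exactly to $\sigma'$. So it is regular, and its value is at least $(1-\varepsilon)v+\varepsilon\ln\lambda$. Letting $\varepsilon\downarrow0$ gives $\Delta_*=\Delta$.

In the third case, write the pairs as distributions $(p,q)$ and $(p',q')$, and let $S$ and $S'$ be the supports of $p$ and $p'$. Then $q(S)=q'(S')$. Use one map $X\mapsto N(y|x)\langle x|X|x\rangle\proj{y}$ for each of the following transitions:
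\begin{itemize}
\item For $x\in S$ and $y\in S'$, take $N(y|x)=p'_y$, with weight $\ln(p_x/q_x)-\ln(p'_y/q'_y)$.
\item For $x\notin S$ and $y\notin S'$, take $N(y|x)=q'_y/(1-q'(S'))$, with weight zero.
\end{itemize}
Then $\cT(p)=p'$ and $\cW(q)=q'$. Replacing $p'_y$ by $q'_y/q'(S')$ in $N$ gives a channel $\cE$ with the same Choi support and with $\cE(q)=q'$. The instrument is therefore regular. Its value is $D(p\Vert q)-D(p'\Vert q')$, which equals $\Delta$ by \eqref{eq:dual}. \qed

\section{Proof of Theorem 2}
\label{sec:pf2}

Statements 1 and 2 are equivalent by Lemma~\ref{lem:dual}, and statement 3 implies statement 4. Write $\Delta(\xi)$ for the value of $\Delta$ with target $(\xi,\sigma')$.

Assume statement 4. Theorem~\ref{thm:exact} gives $\Delta(\rho'_\varepsilon)\geq0$ for every $\varepsilon$. Upper semicontinuity (Lemma~\ref{lem:grid}) then gives statement 2.

Assume statements 1 and 2. If $\rho=\sigma$, then $D(\rho'\Vert\sigma')=0$, so $\rho'=\sigma'$, and the channel that prepares $\sigma'$ proves statement 3. Otherwise, \eqref{eq:dual} and \eqref{eq:sandwich} give $\Delta(\sigma')\geq D_M(\rho\Vert\sigma)>0$. For $\varepsilon\in(0,1)$, the state $\rho'_\varepsilon:=(1-\varepsilon)\rho'+\varepsilon\sigma'$ has full rank and satisfies 3(b). By concavity,
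\begin{equation}
\Delta(\rho'_\varepsilon)\geq(1-\varepsilon)\Delta(\rho')+\varepsilon\Delta(\sigma')>0 .
\end{equation}
Statements 3 and 2 of Theorem~\ref{thm:exact}, with $s=\eta$ of sufficiently large dimension, now give statement 3. \qed

\section{Proof of Theorem 3}
\label{sec:pf3}

\textbf{Proving 1)}

Condition (b) implies (a) by \eqref{eq:balance} and continuity of $D(\cdot\Vert\sigma')$. Now assume (a). The case $\rho'=\sigma'$ is trivial. Otherwise, mixing a little of $\sigma'$ into $\rho'$ makes (a) strict and preserves compatibility. So we may assume that (a) is strict.

Take $\delta>0$, and take $n\geq2$ and $\cM$ from Lemma~\ref{lem:iid}. The pinching $\cP_{\sigma'^{\otimes n}}$ fixes both $\sigma'^{\otimes n}$ and $\rho'^{\otimes n}$. Composing $\cM$ with it, we may assume that it also fixes $\Xi:=\cM(\rho^{\otimes n})$. Let $\Xi_l$ be the marginal of $\Xi$ on the first $l$ systems.

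We use the catalyst of \cite{SS}, which builds on \cite{DFLY}:
\begin{align}
c&:=\frac1n\bigoplus_{k=0}^{n-1}\rho^{\otimes k}\otimes\Xi_{n-1-k},\\
\nu&:=\frac1n\bigoplus_{k=0}^{n-1}\sigma^{\otimes k}\otimes\sigma'^{\otimes(n-1-k)} .
\end{align}
By \eqref{eq:pinch} and compatibility of the input pair, $\cP_\nu(c)=c$. The channel $\Lambda$ first measures $k$. If $k<n-1$, it stores the input, outputs the last stored copy of $B$, and moves to summand $k+1$. If $k=n-1$, it applies $\cM$ to the $n$ copies of $A$, outputs the last copy of $B$, and moves to summand $0$.

Then $\Lambda(\sigma\otimes\nu)=\sigma'\otimes\nu$, and
\begin{equation}
\tau:=\Lambda(\rho\otimes c)=\frac1n\bigoplus_{k=0}^{n-1}\rho^{\otimes k}\otimes\Xi_{n-k},
\end{equation}
where the last copy of $B$ in each summand is the output. Hence $\Tr_B\tau=c$ and $\Vert\tau-\rho'\otimes c\Vert_1\leq2\delta$. Mutual information has a modulus of continuity that depends only on $\dim B$ \cite{AF}. So for small $\delta$, the output error is less than $\varepsilon$ and the correlation is less than $\gamma$. Fix such a $\delta$, together with $n$.

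It remains to replace $\nu$ by $\omega^{\otimes m}$. Put $\Phi(X):=\Tr_B\Lambda(\rho\otimes X)$. We claim that $c$ is the only state fixed by $\Phi\circ\cP_\nu$. Any fixed state has the form $\bigoplus_kc'_k$ with $\Tr c'_k=1/n$, because $k$ is measured and shifted cyclically. By \eqref{eq:pinch} and induction on $k$, the marginal of $c'_k$ on $A^{\otimes k}$ is $\rho^{\otimes k}/n$. In particular, $c'_{n-1}=\rho^{\otimes(n-1)}/n$. Each summand determines the next one in the cycle, which proves the claim.

Take $\cA_m$ and $\cB_m$ from Lemma~\ref{lem:embed}. Let $c_m$ be a state fixed by the channel $\Phi\circ\cB_m\circ\cA_m$. Every limit point of $(c_m)_m$ is fixed by $\Phi\circ\cP_\nu$, so $c_m\to c$. Therefore
\begin{equation}
\tau_m:=\Lambda\big(\rho\otimes\cB_m(\cA_m(c_m))\big)\to\tau,
\end{equation}
and $\Tr_B\tau_m=c_m$. Define $r_m:=\cA_m(c_m)$ and
\begin{equation}
\Lambda_m:=(\id\otimes\cA_m)\circ\Lambda\circ(\id\otimes\cB_m).
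\end{equation}
This channel takes $\sigma\otimes\omega^{\otimes m}$ to $\sigma'\otimes\omega^{\otimes m}$. It takes $\rho\otimes r_m$ to $(\id\otimes\cA_m)(\tau_m)$, whose catalyst marginal is exactly $r_m$. Its output on $B$ is that of $\tau_m$, and its correlation is at most that of $\tau_m$. Since $\tau_m\to\tau$ in a fixed dimension, (b) follows.

For the exact claim, let (a) be strict and let $\rho'\neq\sigma'$ have full rank. For small $\theta>0$, the operator $\rho'':=\rho'+\theta(\rho'-\sigma')$ is a state, and $(\rho'',\sigma')$ is a compatible pair satisfying (a). So we can produce a state $\xi$ arbitrarily close to $\rho''$, with correlation less than $\gamma$.

The channel $\cC(X):=(X+\theta\Tr[X]\sigma')/(1+\theta)$ fixes $\sigma'$, takes $\rho''$ to $\rho'$, and has a positive definite Choi operator. Choose a Hermitian $H$ with $\Tr[H\sigma']=0$ and $\Tr[H\rho'']=1$. For $\xi$ close enough to $\rho''$, the map
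\begin{equation}
X\mapsto\cC(X)+\frac{\Tr[HX]}{\Tr[H\xi]}\big(\rho'-\cC(\xi)\big)
\end{equation}
is still a channel. It fixes $\sigma'$ and takes $\xi$ to $\rho'$. Applying it to $B$ makes the transformation exact and does not increase the correlation.\\

\textbf{Proving 2)}

Choose $T\in\Gamma_\omega$ with $u:=\Vert\rho-\sigma^{iT}\rho\sigma^{-iT}\Vert_1>0$. Apply Lemma~\ref{lem:recover} with $\alpha=\rho\otimes r$, $\alpha'=\tau$, $\zeta=\sigma\otimes\omega^{\otimes m}$, and $\zeta'=\eta\otimes\omega^{\otimes m}$. Let $\xi_t$ be the marginal of $\cR_t(\tau)$ on $A$. Since $\zeta'^{\,iT}$ is a multiple of the identity,
\begin{equation}
\xi_{t+2T}=\sigma^{-iT}\xi_t\sigma^{iT}.
\end{equation}
By the triangle inequality, $\Vert\rho-\xi_t\Vert_1+\Vert\rho-\xi_{t+2T}\Vert_1\geq u$. So the squares of these two norms sum to at least $u^2/2$. Combining \eqref{eq:balance}, Lemma~\ref{lem:recover}, and monotonicity of the trace norm gives
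\begin{align}
&D(\rho\Vert\sigma)-D(\rho'\Vert\eta)\geq\frac14\int\varphi(t)\Vert\rho-\xi_t\Vert_1^2\,dt\nonumber\\
&\qquad\geq\frac{u^2}{16}\int\min\{\varphi(t),\varphi(t+2T)\}\,dt=:g>0 .
\end{align}

For the final assertion, note that all pairs are compatible when $\Gamma_\omega=\{0\}$. If instead $0\neq T\in\Gamma_\omega$, choose $\sigma$ such that $\sigma^{iT}$ is not a multiple of $I$, and choose $\rho$ not commuting with it. For any incompatible input pair, a system of sufficiently large dimension carries a state $\rho'$ with
\begin{equation}
D(\rho\Vert\sigma)-g<D(\rho'\Vert\eta)<D(\rho\Vert\sigma).
\end{equation}
Then (a) holds, while (b) fails by statement 2 and continuity. \qed

\section{Proofs of Corollaries 1 and 2}
\label{sec:pfcor}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
In \eqref{eq:dual}, the term belonging to the commuting pair does not depend on $\DD$. By \eqref{eq:sandwich}, the infimum is attained at $D_M$ in the first case and at $\widehat D$ in the second.
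\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classical}]
Here $\Delta=D(p\Vert q)-D(p'\Vert q')$ and $\Delta_0=D_0(p\Vert q)-D_0(p'\Vert q')$.

Under the first alternative of statement 1, Theorem~\ref{thm:exact} gives $\Delta_*=\Delta>0$ and hence the required transformation. Dephasing its input and output makes the channel classical without increasing the correlation. Under the second alternative, no catalyst is needed: on input $x$, draw $y$ from $q'$ conditioned on $p'_y/q'_y=p_x/q_x$.

Conversely, statement 2 gives $\Delta\geq0$ and $\Delta_0\geq0$ by Theorem~\ref{thm:exact}. Suppose that $\Delta=0$. Then both terms on the right of \eqref{eq:balance} vanish. So $\tau=p'\otimes r$, and $\Lambda$ preserves the relative entropy.

Draw the input from $q\otimes\eta$. The output likelihood ratio is the conditional expectation, given the output, of the input likelihood ratio. Since $z\mapsto z\ln z$ is strictly convex, equality in Jensen's inequality forces the two ratios to agree almost surely. Take their moments of order $\alpha>0$ and cancel the factor due to the catalyst:
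\begin{equation}
\sum_xq_x(p_x/q_x)^\alpha=\sum_yq'_y(p'_y/q'_y)^\alpha .
\end{equation}
The functions $\alpha\mapsto z^\alpha$, for distinct $z>0$, are linearly independent. So the two laws agree on $(0,\infty)$, and by normalization also at zero.
\end{proof}

\section{Catalysis at the Threshold}
\label{sec:example}

Let $\mu:=9/50$, and consider the qubit pairs
\begin{align}
\mathsf Q&:=\big(\proj{+},\operatorname{diag}(\tfrac1{10},\tfrac9{10})\big),\\
\mathsf R&:=\big(\proj{0},\operatorname{diag}(\mu,1-\mu)\big).
\end{align}
In each pair, $\mu$ is the largest factor by which the first state can be multiplied while staying below the second. So both have $\widehat D=-\ln\mu$, and a measure-and-prepare channel takes $\mathsf R$ to $\mathsf Q$.

Let the input be the direct sum of $\mathsf R,\mathsf Q,\mathsf R$ and the target be the direct sum of $\mathsf Q,\mathsf R,\mathsf Q$. In both, use the weights $p=(1,1,1)/3$ and $q=(4,2,1)/7$. The two pairs have equal $\widehat D$, so $\Delta\leq0$.

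Tensor both pairs with $r=(1,1)/2$ and $s=(2,1)/3$. All six blocks then have first weight $1/6$. Labeled by $21$ times their second weight, the blocks are
\begin{align*}
\text{input:}\quad&\mathsf R_8,\ \mathsf R_4,\ \mathsf Q_4,\ \mathsf Q_2,\ \mathsf R_2,\ \mathsf R_1,\\
\text{target:}\quad&\mathsf Q_8,\ \mathsf Q_4,\ \mathsf R_4,\ \mathsf R_2,\ \mathsf Q_2,\ \mathsf Q_1 .
\end{align*}
Converting the two outer blocks and permuting the other four is an exact catalytic transformation. Splitting the first letter of the catalyst into two equal halves makes its reference uniform. By Theorem~\ref{thm:exact}, $\Delta=\Delta_*=0$.

Suppose that a channel $\cN$ performed the conversion without a catalyst. Let $\phi_k$ and $\phi'_l$ be the pure first states of the input and target blocks. Each $\cN(\phi_k)$ is supported in $P'=\sum_l\phi'_l$, and the matrix $N(l|k):=\Tr[\phi'_l\cN(\phi_k)]$ is doubly stochastic. Apply $\cN$ to $\mu\sum_kq_k\phi_k\leq\sigma$ and compress to block $l$. This gives $(Nq)_l\leq q_l$ for all $l$, so $Nq=q$. The entries of $q$ are distinct, so $N$ is the identity matrix.

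It follows that $\cN^\dagger(\phi'_2)\geq\phi_2$, and therefore
\begin{equation}
\mu q_2=\Tr[\phi'_2\sigma']\geq\Tr[\phi_2\sigma]=q_2/2 .
\end{equation}
This contradicts $\mu=9/50$, so the catalyst is necessary.

\end{document}
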